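# Root-n Vertex Hunting from Sparse Memberships under Unknown Node-Specific Isotropic Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** Vertex hunting estimates the $K$ vertices of a simplex in $\mathbb R^r$ from $n$ noisy points. We ask when the rate $n^{-1/2}$ is attainable without a model for the barycentric coordinates. We fix $K$ and $r$ and let the simplex range over a compact nondegenerate class. The coordinates are deterministic, and each maximal support pattern carries a well-spread positive fraction of the points. A vertex is *pinned* if it is the only vertex common to the maximal patterns containing it. For $r\ge K$, we prove that a vertex can be estimated at the root-$n$ rate if and only if it is pinned. The upper bound allows every point to have its own unknown spherically symmetric noise law, with no moment condition, and a fraction $\varepsilon$ of arbitrary outliers adds $O(\varepsilon)$. For an unpinned vertex, the minimax error is at least of order $(\log\log n/\log n)^2$, even with known Gaussian noise and a positive fraction of pure nodes. For $r=K-1$, the same characterization holds under Gaussian noise with a common unknown variance. Under node-specific noise it holds if the occupied faces have codimension at least two and no two of them have orthogonal normal spaces, and it can fail in codimension one.

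*Key words and phrases:* Heavy tails, Helmholtz equation, heteroscedasticity, incidental parameters, minimax rate, mixed membership, sparse unmixing.

## 1. Introduction

Let $V=(V_1,\dots,V_K)\in\mathbb R^{r\times K}$ have affinely independent columns, where $K\ge2$ and $r\ge2$. We observe
$$X_i=V\pi_i+Z_i+O_i,\qquad 1\le i\le n. \tag{1.1}$$
Here $\pi_i$ is a non-stochastic probability vector, the membership of node $i$. The $Z_i$ are independent noise vectors. The $O_i$ are arbitrary perturbations, which may depend on all the other variables. Vertex hunting is the estimation of $V$. It is a basic step in hyperspectral unmixing, topic modeling and mixed membership estimation.

Geometric algorithms need no model for the $\pi_i$, but their error bounds do not shrink with $n$. Under Gaussian noise of small level $\sigma$, the bound for successive projection is of order $\sigma\sqrt{\log n}$. Jin et al. (2024) reduced it to $\sigma\sqrt{\log\log n}$ when a positive fraction of the nodes sit at each vertex. Ge and Zou (2015) and Abdolali and Gillis (2021) recover vertices by intersecting faces. Their guarantees require small noise and give errors proportional to its size.

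Chen, Ke and Zhang (preprint) took up a conjecture that they attribute to Jin, Ke and Luo (2023), namely that averaging should bring the error down to $n^{-1/2}$. They attained this rate with a likelihood method, VALISE, when the $\pi_i$ are Dirichlet and the $Z_i$ are Gaussian with a common variance. Wu et al. (2022) and Saberi et al. (2025) study related models with uniform weights. Under misspecification, the bound of Chen et al. is the root mean square of the noise, so it does not give consistency. They also point out that in networks the noise level changes from node to node.

Two questions remain. Which memberships permit the root-$n$ rate without a distributional model? Does the rate survive when each node has its own unknown noise law? The second is an incidental parameter problem (Neyman and Scott, 1948), in which every observation brings a new vector and a new distribution.

We answer both questions in terms of the supports of the $\pi_i$. Suppose the maximal supports are filled, in the sense of Definition 2, and let $r\ge K$. Then vertex $k$ has root-$n$ minimax error exactly when no other vertex belongs to all the maximal supports containing $k$. For such a vertex we construct an estimator with error $O(\bar\sigma/\sqrt n+\varepsilon)$, where
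$$\bar\sigma^2=\frac1n\sum_{i=1}^n\mathbb E\min(\|Z_i\|^2,1),\qquad \varepsilon=\frac1n\sum_{i=1}^n\mathbb E\min(\|O_i\|,1). \tag{1.2}$$
Each $Z_i$ must be spherically symmetric. Its law may be unknown, depend on $\pi_i$, and have no moments. The case $r=K-1$ needs either a geometric condition (Assumption 3) or common Gaussian noise.

For example, let $r\ge3$ and suppose that every node mixes at most two vertices. If each vertex meets at least two filled edges, the whole simplex is estimated at the root-$n$ rate. This holds under multivariate Cauchy noise with unknown node-specific scales, and no pure node is needed.

Our combinatorial condition resembles the subset separability of Ge and Zou (2015). Theirs uses all filled faces, so pure nodes suffice for it. Ours uses only the maximal faces, and our lower bound shows that this restriction is necessary when the noise does not vanish.

The closest statistical work fits algebraic sets by removing the Gaussian bias from polynomial moments. Kukush, Markovsky and Van Huffel (2004) and Usevich and Markovsky (2016) allow one unknown variance parameter. González-Sanz et al. (2025) obtain root-$n$ rates when the Gaussian covariance is known. Our auxiliary Theorem 2 uses the same debiasing idea. It is unavailable for our main result, where there is no common noise law to remove and moments may not exist. We use instead the invariance of the observations from a face under rotations about that face.

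Section 2 describes the method, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Materials.

## 2. The Method

### 2.1 Membership patterns and the criterion

Write $[K]=\{1,\dots,K\}$. A *pattern family* $\mathcal F$ is a collection of nonempty subsets of $[K]$ that covers $[K]$, with no member contained in another. For $F\in\mathcal F$, let $\Delta_F$ be the set of probability vectors supported in $F$. Let $A_F(V)$ be the affine hull of $\{V_k:k\in F\}$, and let $T_F=T_F(V)$ be its direction space.

**Definition 1.** (Pinned vertex). A collection $\mathcal G$ of subsets of $[K]$ pins $k$ if some member contains $k$ and $\bigcap\{F\in\mathcal G:k\in F\}=\{k\}$.

For a candidate $W\in\mathbb R^{r\times K}$, let $\mathcal P(W,\mathcal F)$ be the set of laws of $W\pi+R\Theta$. Here $(\pi,R)$ has an arbitrary joint law on $(\bigcup_{F\in\mathcal F}\Delta_F)\times[0,\infty)$, and $\Theta$ is independent of it and uniform on the unit sphere.

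Put $\chi_\omega(x)=e^{i\omega\cdot x}$ and $\hat\Lambda(\omega)=\int\chi_\omega\,d\Lambda$ for a finite signed measure $\Lambda$. Define
$$\|\Lambda\|_H^2=\mathbb E_{\omega\sim\mathcal N(0,I_r)}|\hat\Lambda(\omega)|^2=\iint e^{-\|x-y\|^2/2}\,d\Lambda(x)\,d\Lambda(y).$$
Let $P_n$ be the empirical law of the data, and let $\mathcal B$ be a compact search region. Our estimator is
$$\hat V\in\operatorname*{argmin}_{W\in\mathcal B}\ \ell(W,\mathcal F),\qquad \ell(W,\mathcal F)=\inf_{Q\in\mathcal P(W,\mathcal F)}\|P_n-Q\|_H. \tag{2.1}$$
The inner problem is convex. The criterion is Lipschitz in $W$ and in the data, so a measurable minimizer exists.

Minimum kernel distance estimators are known to be robust for estimating the law of the data (Chérief-Abdellatif and Alquier, 2022). The difficulty here is to pass from that law to the vertices without losing the rate, although the nuisance class is infinite-dimensional.

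### 2.2 Estimating functions from rotations

For a point $p$ and orthonormal vectors $a,b$, define
$$\xi(x)=\{b\cdot(x-p)\}a-\{a\cdot(x-p)\}b,\qquad L=\xi\cdot\nabla. \tag{2.2}$$
The field $\xi$ generates the rotations about the *axis* $p+\{a,b\}^\perp$, a flat of codimension two. Suppose the axis contains a face. Then any mixture of spherically symmetric laws centered on that face is invariant under these rotations. So $L\varphi$ has mean zero under the mixture, for every Schwartz function $\varphi$.

We do not know which face produced which observation, and the operators of different faces need not commute. The following construction handles all faces at once. Let
$$p_d(z)=z\prod_{l=1}^d(z^2+l^2),\qquad d_j=(3^{j-1}-1)/2.$$

**Proposition 1.** *Let $L_1,\dots,L_M$ have the form (2.2), and set*
$$\mathcal D=p_{d_1}(L_1)\,p_{d_2}(L_2)\cdots p_{d_M}(L_M).$$
*If a finite measure $P$ is invariant under the rotations generated by one of the $L_j$, then $\int\mathcal D\varphi\,dP=0$ for every Schwartz function $\varphi$.*

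The functions $\mathcal D\varphi$ are bounded and exactly unbiased, whatever the radial noise laws. Removing the terms of a sum by successive differentiation is a classical device; see Diaconis and Shahshahani (1984) for constant directions. The main work is to show that these functions still detect a first-order displacement of a face.

## 3. Theoretical Properties

We use the losses
$$D_k(W,V)=\min_j\|W_j-V_k\|,\qquad D(W,V)=\min_\tau\max_k\|W_{\tau(k)}-V_k\|,$$
where $\tau$ ranges over permutations. Let $\bar P$ be the average of the laws of $V\pi_i+Z_i$.

**Assumption 1.** $V$ lies in a compact set $\mathcal V\subset\mathcal B$ of matrices with affinely independent columns. Each $\pi_i$ lies in $\bigcup_{F\in\mathcal F}\Delta_F$. The $Z_i$ are independent and spherically symmetric.

**Definition 2.** (Filled pattern). Let $J=|\mathcal F|$ unless stated otherwise. A pattern $F$ is $\rho$-filled if, for all unit vectors $u_1,\dots,u_J\in\mathbb R^F$,
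$$\frac1n\sum_{i:\ \mathrm{supp}(\pi_i)=F}\mathbb E\big(e^{-\|Z_i\|^2/2}\big)\prod_{j=1}^J(u_j\cdot\pi_i)^2\ge\rho .$$

The condition says that the nodes with moderate noise on this face do not concentrate on $J$ hyperplanes. Suppose a fixed fraction of the nodes are drawn independently from any density on $\Delta_F$, and their values of $\mathbb E e^{-\|Z_i\|^2/2}$ are bounded below. Then $F$ is $\rho$-filled with probability tending to one, for some $\rho>0$.

**Assumption 2.** For some $\rho>0$, either (a) every pattern in $\mathcal F$ is $\rho$-filled, or (b) $\mathcal F$ consists of all subsets of a given size $s$, and its $\rho$-filled members pin every vertex.

In case (b), the estimator uses the sparsity level $s$ but does not know which patterns are filled. The constants $C$ below depend only on $(K,r,\mathcal F,\mathcal V,\mathcal B,\rho)$.

### 3.1 The case of node-specific noise

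**Assumption 3.** Every $F\in\mathcal F$ has $|F|\le r-1$. For $V\in\mathcal V$ and distinct $F,G\in\mathcal F$, we have $T_G^\perp\not\subset T_F$.

**Remark 1.** Assumption 3 is automatic if $r\ge K$ and some vertex is pinned. In that case $[K]\notin\mathcal F$, and every $T_G^\perp$ contains a vector normal to the whole simplex. When $r=K-1$, the second condition holds if the simplex has no right dihedral angle, or if all patterns have size at most $K/2$.

Define the complexity of a family by $w(\mathcal F)=\sum_{F\in\mathcal F}2^{K|F|}$. The key step is the following inverse bound.

**Proposition 2.** *Suppose Assumptions 1–3 hold, and let $\mathcal F$ pin $k$. Then*
$$D_k(W,V)\le C\,\|\bar P-Q\|_H\qquad\text{for all } W\in\mathcal B,\ Q\in\mathcal P(W,\mathcal F). \tag{3.1}$$
*If Assumption 2(a) holds with $J=2^K$, then (3.1) extends to $Q\in\mathcal P(W,\tilde{\mathcal F})$, for every family $\tilde{\mathcal F}$ with patterns of size at most $r-1$ and $w(\tilde{\mathcal F})\le w(\mathcal F)$.*

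**Theorem 1.** *Suppose Assumptions 1–3 hold. For every $n$ and every $k$ pinned by $\mathcal F$,*
$$\mathbb E\,D_k(\hat V,V)\le C\Big(\frac{\bar\sigma}{\sqrt n}+\varepsilon\Big).$$
*If every vertex is pinned, the same bound holds for $\mathbb E\,D(\hat V,V)$.*

**Remark 2.** Replacing a fraction $\varepsilon_0$ of the observations by arbitrary values contributes at most $\varepsilon_0$ to $\varepsilon$. Departures from exact sparsity can also be absorbed into the $O_i$. If all $Z_i=0$ and all vertices are pinned, the proof gives the deterministic bound
$$D(\hat V,V)\le \frac Cn\sum_{i=1}^n\min(\|X_i-V\pi_i\|,1).$$
Thus, under our sparsity assumptions, a truncated mean of the errors replaces the maximum or root mean square in the bounds cited above.

The criterion also gives confidence sets and can select the patterns. Neither use requires knowing $C$ or $\rho$.

**Corollary 1.** *Suppose Assumptions 1–3 hold and all $O_i=0$. For $\alpha\in(0,1)$, let $t_n=\{1+\sqrt{\log(1/\alpha)}\}/\sqrt n$. With probability at least $1-\alpha$, the following hold.*

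*(a) The set $\{W\in\mathcal B:\ell(W,\mathcal F)\le t_n\}$ contains $V$. Each of its members satisfies $D_k(W,V)\le Ct_n$ for all pinned $k$.*

*(b) Suppose Assumption 2(a) holds with $J=2^K$. Among pairs $(W,\tilde{\mathcal F})$ with $W\in\mathcal B$, patterns of size at most $r-1$, and $\ell(W,\tilde{\mathcal F})\le t_n$, choose one minimizing $w(\tilde{\mathcal F})$. It satisfies $D_k(W,V)\le Ct_n$ for all $k$ pinned by the true family.*

### 3.2 The case of common Gaussian noise

Under the noise model of VALISE, Assumption 3 can be dropped. Let $\hat V^{\mathrm G}$ be defined by (2.1), with $Q$ restricted to the laws of $W\pi+\tilde\sigma Z$. Here $\tilde\sigma\ge0$, the law of $\pi$ on $\bigcup_F\Delta_F$ is arbitrary, and $Z\sim\mathcal N(0,I_r)$ is independent of $\pi$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $Z_i\sim\mathcal N(0,\sigma^2I_r)$, with $\sigma$ unknown. Then the conclusions of Theorem 1 hold for $\hat V^{\mathrm G}$.*

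### 3.3 Lower bounds

In this subsection, $\mathcal V$ has nonempty interior.

**Theorem 3.** *Let $Z_i\sim\mathcal N(0,\sigma^2I_r)$, with $\sigma$ known.*

*(a) There is $c>0$, depending only on $\mathcal V$, with the following property. For any $k$, any memberships, and any $\sigma,\varepsilon_0\in[0,1]$, every estimator satisfies*
$$\sup\mathbb E\,D_k(\hat V,V)\ge c\,(\sigma/\sqrt n+\varepsilon_0).$$
*The supremum is over $V\in\mathcal V$ and perturbations with $\varepsilon\le\varepsilon_0$.*

*(b) Fix $\sigma>0$, let all $O_i=0$, and suppose $\mathcal F$ does not pin $k$. There are $\rho,c>0$ such that, for all large $n$, every estimator satisfies*
$$\sup\mathbb E\,D_k(\hat V,V)\ge c\Big(\frac{\log\log n}{\log n}\Big)^2 .$$
*The supremum is over models that satisfy Assumptions 1 and 2(a) and have at least $\rho n$ pure nodes at every vertex.*

For $\sigma\le1$ we have $\bar\sigma\asymp\sigma$, so part (a) shows that Theorems 1 and 2 are rate-optimal. Part (b) completes the characterization stated in the Introduction. Our last result shows that the codimension condition cannot be removed from Theorem 1.

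**Theorem 4.** *Let $r=K-1\ge2$, and let $\mathcal F$ consist of all subsets of size $K-1$, so that every vertex is pinned. There are $\rho,c>0$ such that, for every $k$ and all large $n$, every estimator has $\sup\mathbb E\,D_k(\hat V,V)\ge c$. The supremum is over models that satisfy Assumptions 1 and 2(a) with all $O_i=0$.*

**Remark 3.** For points on the boundary of a triangle in the plane, common Gaussian noise permits the root-$n$ rate, while node-specific isotropic noise rules out uniform consistency. For the same triangle in $\mathbb R^3$, with noise isotropic in $\mathbb R^3$, the root-$n$ rate holds in both cases.

## 4. Discussion

When the maximal membership patterns are filled, their intersections decide which vertices admit the root-$n$ rate without a model for the weights. Pure nodes cannot substitute for this condition. The results complement those for VALISE. Dirichlet memberships have full support and pin no vertex, so their root-$n$ rate depends on the restriction placed on the weight distribution.

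Our constants come from a compactness argument and are not explicit in $K$ or $r$. The outer minimization in (2.1) is nonconvex, and we give no efficient algorithm for growing $K$. We do not analyze the $k$-means procedure of Jin, Ke and Luo (2023). Finally, we do not know whether the second condition of Assumption 3 is needed when $r=K-1$.

## Supplementary Materials

### S1. Proof of Proposition 1

Suppose $P$ is invariant under the rotations $\Gamma_\theta$ generated by $L_j$. Place the origin on their axis, so that $\Gamma_\theta$ is linear. Write $\mathcal D\varphi=U\,p_{d_j}(L_j)\psi$, where $\psi$ is Schwartz and $U$ is the product of the first $j-1$ factors. As a polynomial in the generators, $U$ has degree $\sum_{l<j}(2d_l+1)=d_j$.

Each field (2.2) has the form $\xi(x)=Bx+c$ with $B$ skew-symmetric. By the chain rule,
$$\xi\cdot\nabla(\psi\circ\Gamma_\theta)=(\xi_\theta\cdot\nabla\psi)\circ\Gamma_\theta,\qquad \xi_\theta(x)=\Gamma_\theta B\Gamma_\theta^{-1}x+\Gamma_\theta c .$$
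The $2\times2$ block of $B$ on the plane of rotation is skew-symmetric, so it commutes with the planar rotation. Hence the coefficients of $\xi_\theta$ are trigonometric polynomials of degree at most one.

Let $U_\theta$ be obtained from $U$ by replacing each $\xi$ with $\xi_\theta$. By the invariance of $P$,
$$h(\theta):=\int U(\psi\circ\Gamma_\theta)\,dP=\int U_\theta\psi\,dP .$$
So $h$ is a trigonometric polynomial of degree at most $d_j$, and $p_{d_j}(d/d\theta)h=0$. Since $h^{(l)}(0)=\int UL_j^l\psi\,dP$, evaluation at $\theta=0$ proves the claim. $\square$

### S2. Two lemmas

The first lemma is a standard argument about non-radiating sources (cf. Bleistein and Cohen, 1977). It uses the lemma of Rellich (1943): if $t>0$, $\Delta u+t^2u=0$ outside a ball, and $\int_{\|x\|=R}|u|^2\to0$ as $R\to\infty$, then $u=0$ outside that ball.

**Lemma 1.** *Let $\Lambda$ be a finite signed measure whose support $E$ is compact and lies in a finite union of flats of dimension at most $r-2$. If $\hat\Lambda$ vanishes on $\{\|\omega\|=t\}$ for some $t>0$, then $\Lambda=0$.*

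*Proof.* Let $\Phi$ be the outgoing fundamental solution of $\Delta+t^2$. It is locally integrable, so $u=\Phi*\Lambda$ is locally integrable. Also $u$ is real-analytic off $E$. The far-field expansion of $\Phi$ gives
$$u(x)=c\,\|x\|^{-(r-1)/2}e^{it\|x\|}\big\{\hat\Lambda(-tx/\|x\|)+O(\|x\|^{-1})\big\}.$$
By Rellich's lemma, $u$ vanishes outside a ball. The complement of $E$ is connected, because the flats have codimension at least two. So $u=0$ off $E$, and hence almost everywhere. Therefore $\Lambda=(\Delta+t^2)u=0$ as a distribution. $\square$

**Lemma 2.** *Let $V$ have affinely independent columns, let $\mathcal G\subset\mathcal F$, and let $\tilde{\mathcal F}$ be a pattern family. Suppose that either*

*(a) $\mathcal G=\mathcal F$ and $w(\tilde{\mathcal F})\le w(\mathcal F)$, or*

*(b) $\tilde{\mathcal F}=\mathcal F$ consists of all $s$-subsets, and $\mathcal G$ pins every vertex.*

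*Suppose also that*
$$\text{for each }F\in\mathcal G\text{ there is }g(F)\in\tilde{\mathcal F}\text{ with }A_F(V)\subset A_{g(F)}(W). \tag{S.1}$$
*Then $W$ has affinely independent columns, and $g$ extends to a bijection $\mathcal F\to\tilde{\mathcal F}$ with $A_F(V)=A_{g(F)}(W)$. If $\mathcal G$ pins $k$, there is $j$ such that $W_j=V_k$ and $j\in g(F)$ whenever $k\in F\in\mathcal G$.*

*Proof.* Since $\mathcal G$ covers $[K]$, the affine hull of $W$ contains every $V_k$. So the columns of $W$ are affinely independent.

In case (a), fix $G\in\tilde{\mathcal F}$. Suppose some $F$ with $g(F)=G$ has $|F|=|G|$. Then $A_F(V)=A_G(W)$, and no other pattern maps to $G$, because it would be contained in $F$. If there is no such $F$, fewer than $2^K$ patterns map to $G$, each of size at most $|G|-1$, and so
$$\sum_{F:\,g(F)=G}2^{K|F|}<2^{K|G|}.$$
Summing over $G$ and using $w(\tilde{\mathcal F})\le w(\mathcal F)$ shows that the first alternative holds for every $G$. In case (b), the inclusions in (S.1) are equalities by dimension.

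In both cases, intersect over the $F\in\mathcal G$ that contain a pinned $k$. Affine independence gives
$$\{V_k\}=\bigcap_FA_F(V)=\bigcap_FA_{g(F)}(W)=A_{\bigcap_Fg(F)}(W).$$
So $\bigcap_Fg(F)$ is a singleton $\{j\}$, and $W_j=V_k$. In case (b), this shows that $W$ is a column permutation of $V$, and the permutation extends $g$. $\square$

### S3. Proof of Proposition 2

We argue by contradiction, as is customary for inverse bounds in mixture models (Nguyen, 2013). Let $\tilde{\mathcal F}=\mathcal F$ for the first assertion. If either assertion fails, there are true models $(V^m,P^m)$ and candidates $(W^m,Q^m)$ with
$$\delta_m:=D_k(W^m,V^m)>m\|P^m-Q^m\|_H .$$
Since $\delta_m$ is bounded, $\|P^m-Q^m\|_H\to0$. We pass to subsequences freely. Thus $V^m\to V\in\mathcal V$ and $W^m\to W$. We may also suppose that $\tilde{\mathcal F}$, the collection $\mathcal G$ of $\rho$-filled patterns, and the applicable case of Assumption 2 do not depend on $m$. In either case $\mathcal G$ pins $k$.

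**Step 1: limits of the mixing laws.** Split the law of $(\pi,R)$ that defines $P^m$ as $\sum_F\lambda_F^m$, with $\lambda^m_F$ carried by $\Delta_F\times[0,\infty)$. A node whose support equals $F$ is necessarily assigned to $F$. Write $P^m=\sum_FP^m_F$ accordingly. We may assume that $\lambda_F^m\to\lambda_F$ weakly on the compact space $\Delta_F\times[0,\infty]$.

Let $\Omega(t)=\mathbb Ee^{it\Theta_1}$ and $\Omega(\infty)=0$. Since $r\ge2$, $\Omega$ is continuous on $[0,\infty]$. For $t>0$, define
$$\mu_{F,t}(d\pi)=\int\Omega(tR)\,\lambda_F(d\pi,dR),\qquad \nu_F(d\pi)=\int e^{-R^2/2}\lambda_F(d\pi,dR).$$
The measure $\mu_{F,t}$ may be signed, but
$$\mathbb E_{\omega\sim\mathcal N(0,I_r)}\,\mu_{F,\|\omega\|}=\nu_F\ge0. \tag{S.2}$$
Definition 2 passes to the limit and gives $\int\prod_j(u_j\cdot\pi)^2d\nu_F\ge\rho$ for $F\in\mathcal G$. We will use the following consequence.

$(\star)$ For $F\in\mathcal G$, the measure $\nu_F$ is not carried by the union of the zero sets of $J$ or fewer nonzero linear forms on $\mathbb R^F$.

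Define $\tilde\mu_{G,t}$ and $\tilde\nu_G$ from $Q^m$ in the same way, for $G\in\tilde{\mathcal F}$.

**Step 2: the limiting flats agree.** For $\omega\ne0$,
$$\hat P^m(\omega)\to\sum_F\int\chi_\omega(V\pi)\,\mu_{F,\|\omega\|}(d\pi),$$
and similarly for $Q^m$. Both limits are continuous off the origin. They are equal, because $\|P^m-Q^m\|_H\to0$.

Write $V_\#$ for the image of a measure under $\pi\mapsto V\pi$. Lemma 1 gives $\sum_FV_\#\mu_{F,t}=\sum_GW_\#\tilde\mu_{G,t}$ for every $t>0$. By (S.2),
$$\sum_FV_\#\nu_F=\sum_GW_\#\tilde\nu_G .$$
These measures are nonnegative, so $V_\#\nu_F$ is carried by $\bigcup_GA_G(W)$.

If $A_G(W)$ does not contain $A_F(V)$, then $\{\pi\in\Delta_F:V\pi\in A_G(W)\}$ lies in the zero set of a nonzero linear form. Since $|\tilde{\mathcal F}|\le J$, property $(\star)$ implies (S.1). Let $g$ and $j$ be given by Lemma 2.

**Step 3: one filled face is displaced.** We have $\|V^m_k-W^m_j\|\ge\delta_m>0$. Let the direction of $V_k^m-W_j^m$ converge to a unit vector $x$. Because $\mathcal G$ pins $k$, the spaces $T_F$ with $k\in F\in\mathcal G$ intersect in $\{0\}$. Fix one such $F$ with $x\notin T_F$, and set
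$$\eta_m=\max_{l\in F}\operatorname{dist}\{V_l^m,A_{g(F)}(W^m)\}.$$
The flat $A_{g(F)}(W^m)$ contains $W^m_j$ and converges to $A_F(V)$. Hence $\eta_m\to0$, and $\eta_m\ge c\delta_m$ for some $c>0$ and all large $m$. In particular,
$$\|P^m-Q^m\|_H=o(\eta_m). \tag{S.3}$$
We may assume that the maximum is attained at a fixed index $l_0$. Let $b_m$ be the unit normal to $A_{g(F)}(W^m)$ with $b_m\cdot(V^m_{l_0}-W^m_j)=\eta_m$.

**Step 4: choice of the rotations.** Take a second unit normal $a_m\perp b_m$ to the same flat. Let $\xi^m_F$ be the field (2.2) defined by $(W_j^m,a_m,b_m)$. Then $\|\xi_F^m(V_l^m)\|\le\eta_m$ for $l\in F$, with equality at $l_0$. Along a subsequence,
$$\xi_F^m(V^m\pi)/\eta_m\to v(\pi)\quad\text{uniformly on }\Delta_F,$$
where $v:\mathbb R^F\to T_F^\perp$ is a nonzero linear map.

For each $G\in\mathcal F\setminus\{F\}$, we claim that some field $\xi_G$ with axis containing $A_G(V)$ satisfies
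$$\xi_G\{A_F(V)\}\not\subset T_F. \tag{S.4}$$
Take $l\in F\setminus G$, and let $b$ be the unit normal pointing from $A_G(V)$ to $V_l$. For any unit $a\in T_G^\perp$ orthogonal to $b$, the resulting field has $\xi_G(V_l)$ equal to a positive multiple of $a$. If some such $a$ lies outside $T_F$, the claim holds. Otherwise $b\notin T_F$ by Assumption 3. Then $V_l+a\in A_F(V)$ and $\xi_G(V_l+a)-\xi_G(V_l)=-b$, which again gives (S.4).

Both $A_G(V^m)$ and $A_{g(G)}(W^m)$ converge to $A_G(V)$. So there are fields $\xi^m_G$ and $\tilde\xi_G^m$, with axes containing these respective flats, that both converge to $\xi_G$.

Apply Proposition 1 to the list that begins with $\xi_F^m$ and continues with all the $\xi_G^m$ and $\tilde\xi_G^m$ in a fixed order. Since $p_0(z)=z$, the resulting operator is
$$\mathcal D_m=(\xi_F^m\cdot\nabla)S_m .$$
The coefficients of $S_m$ converge to those of an operator $S$, which is a product of monic polynomials in the $\xi_G\cdot\nabla$. Each function $\mathcal D_m\varphi$ has integral zero under $Q^m$, and under $P^m_G$ for every $G\neq F$.

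**Step 5: a first-order identity.** Let $\mathcal T$ be the class of functions $\varphi=\int h(\omega)\chi_\omega\,d\omega$ with $h\in C_c^\infty(\mathbb R^r)$. By the Cauchy–Schwarz inequality,
$$\Big|\int\varphi\,d\Lambda\Big|\le C_r\Big(\int|h(\omega)|^2e^{\|\omega\|^2/2}d\omega\Big)^{1/2}\|\Lambda\|_H. \tag{S.5}$$
A differential operator with polynomial coefficients acts on $h$ as an operator of the same kind, and does not enlarge its support. So, for fixed $\varphi\in\mathcal T$, (S.5) applies to $\mathcal D_m\varphi$ with a constant independent of $m$. Together with (S.3), this gives
$$\int\mathcal D_m\varphi\,dP^m_F=\int\mathcal D_m\varphi\,d(P^m-Q^m)=o(\eta_m).$$

The spherical mean $M_R\psi(y)=\mathbb E\psi(y+R\Theta)$ commutes with rigid motions, and hence with their generators. The left side therefore equals
$$\int\xi_F^m(V^m\pi)\cdot(M_R\nabla S_m\varphi)(V^m\pi)\,\lambda^m_F(d\pi,dR).$$
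Now $\nabla S_m\varphi\to\nabla S\varphi$ uniformly, and the limit is Schwartz. So the integrand, divided by $\eta_m$, converges uniformly to a continuous function on $\Delta_F\times[0,\infty]$ that vanishes at $R=\infty$. It follows that
$$\int v(\pi)\cdot(\nabla SM_R\varphi)(V\pi)\,\lambda_F(d\pi,dR)=0 .$$
Substitute $M_R\varphi=\int h(\omega)\Omega(\|\omega\|R)\chi_\omega\,d\omega$. Since $h$ is arbitrary, continuity in $\omega\ne0$ gives, for every $t>0$,
$$\int v(\pi)\cdot(\nabla S\psi)(V\pi)\,\mu_{F,t}(d\pi)=0 \tag{S.6}$$
whenever $\psi=\chi_\omega$ with $\|\omega\|=t$. The identity extends to weighted averages of these plane waves.

**Step 6: the identity is impossible.** Choose a unit vector $q_1\in T_F^\perp$ such that the $|\mathcal F|$ linear forms
$$q_1\cdot v(\pi),\qquad q_1\cdot\sum_{l\in F}\pi(l)\,\xi_G(V_l)\quad(G\ne F) \tag{S.7}$$
are all nonzero. By (S.4) and $v\ne0$, only finitely many proper subspaces are excluded. Since $\dim T_F^\perp\ge2$, there is a unit $q_2\in T_F^\perp$ orthogonal to $q_1$. Put $\zeta=q_1+iq_2$ and $z(x)=\zeta\cdot(x-V_k)$, with the product taken bilinearly. The function $z$ vanishes on $A_F(V)$.

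Let $d$ be one plus the order of $S$. For $\beta\in T_F$ with $\|\beta\|<t$, set
$$\kappa=(t^2-\|\beta\|^2)^{1/2},\qquad\omega_\theta=\beta+\kappa(q_1\cos\theta+q_2\sin\theta),$$
so that $\|\omega_\theta\|=t$. Average over $\theta$ uniform on the circle. Expanding $\exp\{i\kappa(ze^{-i\theta}+\bar ze^{i\theta})/2\}$ gives
$$\psi(x):=\mathbb E_\theta\big\{e^{id\theta}e^{i\omega_\theta\cdot(x-V_k)}\big\}
=e^{i\beta\cdot(x-V_k)}\sum_{l\ge0}\frac{(i\kappa/2)^{d+2l}z^{d+l}\bar z^{\,l}}{(d+l)!\,l!}.$$
All derivatives of $\psi$ of order less than $d$ vanish on $A_F(V)$. Thus the only surviving terms in (S.6) are those in which all $d$ derivatives fall on the factor $z^d$ of the term $l=0$. Let $n_G$ be the total degree of $S$ in $\xi_G\cdot\nabla$. We obtain
$$\int e^{i\beta\cdot(V\pi-V_k)}\,\Xi(\pi)\,\mu_{F,t}(d\pi)=0,\qquad \Xi(\pi)=\{\zeta\cdot v(\pi)\}\prod_{G\ne F}\{\zeta\cdot\xi_G(V\pi)\}^{n_G}.$$

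The map $\pi\mapsto V\pi-V_k$ is injective from $\Delta_F$ into $T_F$. So the last integral is the Fourier transform of a compactly supported measure on $T_F$, and it vanishes for $\|\beta\|<t$. By analyticity, $\Xi\,\mu_{F,t}=0$. This includes the case $T_F=\{0\}$.

Averaging over $t$ by (S.2) gives $\Xi\,\nu_F=0$. The real parts of the factors of $\Xi$ are the forms (S.7). Hence $\nu_F$ is carried by their zero sets, which contradicts $(\star)$. $\square$

### S4. Proofs of Theorem 1 and Corollary 1

Under Assumption 1, $\bar P\in\mathcal P(V,\mathcal F)$. So $\ell(\hat V,\mathcal F)\le\ell(V,\mathcal F)\le\|P_n-\bar P\|_H$. By Proposition 2 and the triangle inequality, every $W\in\mathcal B$ satisfies
$$D_k(W,V)\le C\{\ell(W,\mathcal F)+\|P_n-\bar P\|_H\}. \tag{S.8}$$
In particular, $D_k(\hat V,V)\le2C\|P_n-\bar P\|_H$ for all pinned $k$ simultaneously.

Point masses satisfy
$$\|\delta_x-\delta_y\|_H^2=2(1-e^{-\|x-y\|^2/2})\le2\min(\|x-y\|^2,1).$$
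Let $P_n^0$ be the empirical law of the $V\pi_i+Z_i$. Then $\mathbb E\|P_n-P_n^0\|_H\le\sqrt2\,\varepsilon$. By independence,
$$\mathbb E\|P_n^0-\bar P\|_H^2\le\frac1{n^2}\sum_{i=1}^n\mathbb E\|\delta_{V\pi_i+Z_i}-\delta_{V\pi_i}\|_H^2\le\frac{2\bar\sigma^2}n .$$
This proves the bound for $D_k$.

Let $2c_0>0$ be the smallest distance between two vertices over $\mathcal V$. If $\max_kD_k<c_0$, matching each vertex to its nearest estimate is a bijection, so $D=\max_kD_k$. Otherwise $D\le C\max_kD_k$, because $D$ is bounded on $\mathcal B\times\mathcal V$. Theorem 1 follows.

For the corollary, $\|\delta_x\|_H=1$ gives $\mathbb E\|P_n-\bar P\|_H\le n^{-1/2}$. Changing one observation changes this norm by at most $\sqrt2/n$. By the bounded differences inequality, $\|P_n-\bar P\|_H\le t_n$ with probability at least $1-\alpha$.

On this event $(V,\mathcal F)$ is feasible, and part (a) follows from (S.8). The family selected in part (b) has $w(\tilde{\mathcal F})\le w(\mathcal F)$. So the second assertion of Proposition 2 gives (S.8) with $\tilde{\mathcal F}$ in place of $\mathcal F$. $\square$

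### S5. Proof of Theorem 2

By Section S4, it suffices to prove (3.1) for the Gaussian classes. Suppose it fails, and take sequences as in Section S3:
$$P^m=V^m_\#\mu^m*\mathcal N(0,\sigma_m^2I_r),\qquad Q^m=W^m_\#\tilde\mu^m*\mathcal N(0,\tilde\sigma_m^2I_r).$$
Write $\mu^m=\sum_F\mu_F^m$, and let $\mu_F$, $\mu$ and $\tilde\mu$ be the weak limits. Definition 2 gives $(\star)$ for the $\mu_F$. It also gives $(1+\sigma_m^2)^{-r/2}\ge\rho$, so we may assume $\sigma_m\to\sigma<\infty$.

If $\tilde\sigma_m\to\infty$, then $\hat Q^m\to0$ off the origin, which contradicts $\|P^m-Q^m\|_H\to0$. So we may assume $\tilde\sigma_m\to\tilde\sigma<\infty$, and the two limiting laws agree.

Since $k$ is pinned, every pattern is a proper subset of $[K]$. Both $V_\#\mu$ and $W_\#\tilde\mu$ are therefore singular with respect to Lebesgue measure. If $\sigma\ne\tilde\sigma$, one would be a nondegenerate Gaussian convolution of the other, which is impossible. Hence $\sigma=\tilde\sigma$ and $V_\#\mu=W_\#\tilde\mu$.

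The last paragraph of Step 2 and all of Step 3 now apply unchanged. They provide $g,j,F,l_0,b_m,\eta_m$ and (S.3).

Set $f_0^m(x)=b_m\cdot(x-W_j^m)$. Along a subsequence, $f_0^m$ converges to an affine function $f_0$ that has unit gradient and vanishes on $A_F(V)$. Also $f_0^m(V^m\pi)/\eta_m$ converges on $\Delta_F$ to a nonzero linear form $v(\pi)$.

For $G\ne F$, choose an affine function $f_G$ that vanishes on $A_G(V)$ but not on all of $A_F(V)$. Choose affine functions $f_G^m,\tilde f^m_G\to f_G$ that vanish on $A_G(V^m)$ and $A_{g(G)}(W^m)$, respectively. For $\varphi\in\mathcal T$ and $p\in\{1,2\}$, put
$$\Psi_m=(f_0^m)^p\,\varphi\prod_{G\ne F}(f_G^m)^2\tilde f_G^m,\qquad B=\prod_{G\ne F}f_G^3 .$$
Let $\gamma_m=\sigma_m^2-\tilde\sigma_m^2$ and $h_m=\eta_m+|\gamma_m|\to0$.

Apply (S.5) to $e^{-\tilde\sigma_m^2\Delta/2}\Psi_m\in\mathcal T$, which is defined by a Fourier multiplier. Its integral under $Q^m$ is zero. Its integral under $P^m$ is $\int(e^{\gamma_m\Delta/2}\Psi_m)(V^m\pi)\,d\mu^m$. Expanding the multiplier, with remainder $O(\gamma_m^2)$, gives
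$$\int\Psi_m(V^m\pi)\,d\mu_F^m+\frac{\gamma_m}2\int\Delta\Psi_m(V^m\pi)\,d\mu^m=o(h_m). \tag{S.9}$$

Take $p=2$. The first term is $O(\eta_m^2)=o(h_m)$. The limit $\Delta(f_0^2B\varphi)$ vanishes on $A_G(V)$ for $G\ne F$, and equals $2B\varphi$ on $A_F(V)$. The class $\mathcal T$ separates finite measures, so $(\star)$ provides $\varphi$ with $\int(B\varphi)(V\pi)\,d\mu_F\ne0$. Thus $\gamma_m=o(h_m)$, and $h_m/\eta_m\to1$.

Now take $p=1$ and divide (S.9) by $\eta_m$. We get $\int v(\pi)(B\varphi)(V\pi)\,d\mu_F=0$ for all $\varphi\in\mathcal T$. So $v(\pi)B(V\pi)\,\mu_F(d\pi)=0$, which contradicts $(\star)$. $\square$

### S6. Proof of Theorem 3

We use the following reduction. Consider $K+1$ hypotheses whose $k$-th vertices are pairwise at least $\delta$ apart. Suppose that each data law is within total variation distance $1/\{2(K+1)\}$ of the first. Any $K$ estimated vertices leave one of these $K+1$ points at distance at least $\delta/2$. So, under some hypothesis,
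$$\mathbb P(D_k\ge\delta/2)\ge\frac1{2(K+1)} . \tag{S.10}$$
Fix $V^0$ in the interior of $\mathcal V$.

*(a)* Translate all the vertices of $V^0$ by $h\delta x$, for $h=0,\dots,K$ and a unit vector $x$. If $\delta=c\sigma/\sqrt n$ with $c$ small, Pinsker's inequality verifies the condition above. If $\delta=c\varepsilon_0$, the choice $O_i=-h\delta x$ makes all the data laws equal. Combining the two bounds proves (a).

*(b)* We match moments by Chebyshev extrapolation, in the manner of Wu and Yang (2019). There is $j\ne k$ that belongs to every pattern containing $k$. Set
$$L=\lceil3\log n/\log\log n\rceil,\qquad x_h=1+h/(KL^2),\quad 0\le h\le K.$$
Let $V^h$ agree with $V^0$ except that $V_k^h=V_j^0+x_h(V_k^0-V_j^0)$.

Consider Lagrange interpolation at the $L+1$ extrema in $[0,1]$ of the shifted Chebyshev polynomial $T_L(2x-1)$. It gives a signed measure $\alpha_h=\alpha_h^+-\alpha_h^-$ on $[0,1]$ whose moments of orders $0,\dots,L$ equal those of $\delta_{x_h}$. The Lagrange weights alternate in sign, so
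$$\|\alpha_h\|_{\mathrm{TV}}=T_L(2x_h-1)\le\cosh2<4 .$$
Thus $\alpha_h^+$ has mass at most 3. The nonnegative measures
$$\delta_{x_h}+\alpha_h^-+\sum_{l\ne h}\alpha_l^+,\qquad 0\le h\le K,$$
share their moments of orders $0,\dots,L$ with $\sum_l\alpha_l^+$. Normalize them to probability measures $\nu_h$. Then $\nu_h$ is supported in $[0,x_h]$ and has an atom of mass at least $1/\{3(K+1)\}$ at $x_h$.

Give the first $\lceil n/2\rceil$ nodes the same means under all hypotheses. Choose them so that, relative to $V^0$:

- a fixed positive fraction are pure at each vertex;
- for each $F$, a fixed positive fraction have support $F$, with empirical law converging to the uniform law on $\Delta_F$.

Relative to $V^h$, their coordinates change by $O(L^{-2})$. A support can change only by the addition of $j$ to a set containing $k$. So every support remains within a pattern, and supports equal to a pattern are unchanged. By compactness of the set of unit vectors in Definition 2, all patterns are $\rho$-filled under all hypotheses, for some $\rho>0$ and all large $n$. Pure nodes at vertices other than $k$ stay pure.

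Under hypothesis $h$, give the remaining nodes the means $V_j^0+Y_i(V_k^0-V^0_j)$, with the $Y_i$ drawn independently from $\nu_h$. With probability tending to one, at least $n/\{7(K+1)\}$ of them are pure at $V_k^h$. After decreasing $\rho$, the random design therefore belongs to the stated class with probability tending to one.

Let $b=\|V_k^0-V_j^0\|/\sigma$. The density of $\mathcal N(by,1)$ relative to $\mathcal N(0,1)$ is $\sum_l(by)^l\mathrm{He}_l/l!$, where $\mathrm{He}_l$ are the Hermite polynomials. By their orthogonality and the Cauchy–Schwarz inequality, the laws of one remaining observation under two hypotheses differ in $L^1$ by at most
$$\Big\{\sum_{l>L}\frac{(2b)^{2l}}{l!}\Big\}^{1/2}=n^{-3/2+o(1)} .$$
The joint laws thus differ by $o(1)$. Apply (S.10) with $\delta=\|V_k^0-V_j^0\|/(KL^2)$, and discard the designs outside the class, which have probability $o(1)$. $\square$

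### S7. Proof of Theorem 4

Take $K+1$ distinct translates of one simplex, all in $\mathcal V$ and with a common interior point. Place the origin at that point. We construct a density $f$ that belongs to $\mathcal P(V,\mathcal F)$ for each of them.

Fix one of these simplices. Let $H_x$ be its harmonic measure from $x$, and let $\mathsf G$ be the Green operator of $-\Delta$ with Dirichlet boundary condition. We use the following theorem of Cranston (1985), proved in the plane by Cranston and McConnell (1983): in a bounded Lipschitz domain, there is $C_1$ such that $\mathsf Gh\le C_1h$ for every nonnegative harmonic function $h$. Take one $C_1$ for all the simplices.

The boundary measure $E\mapsto\mathsf G^l\{H_\cdot(E)\}(0)$ then has a density $c_l$ relative to $H_0$, with $c_0=1$ and $0\le c_l\le C_1^l$. Green's representation formula reads
$$\chi_\omega(x)=\int\chi_\omega\,dH_x+\|\omega\|^2(\mathsf G\chi_\omega)(x).$$
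Iterating it and setting $x=0$ gives
$$1=\sum_{l\ge0}\|\omega\|^{2l}\int\chi_\omega(y)\,c_l(y)\,H_0(dy),\qquad C_1\|\omega\|^2<1. \tag{S.11}$$

Next we choose $f$. Let $f_1$ be a radial Schwartz density whose Fourier transform has compact support. Let $f_2$ be the density proportional to $(1+\|x\|)^{-r-1}$, and put $f=f_1*f_2$. The ratio $f_2(x-y)/f_2(x)$ lies between $(1+\|y\|)^{-r-1}$ and $(1+\|y\|)^{r+1}$. Hence $f\asymp f_2$, and $|\phi|*f\le C_\phi f$ for every Schwartz function $\phi$.

Since $\hat f$ has compact support, $-\Delta f=\phi*f$ for some Schwartz $\phi$. It follows that $|\Delta^lf|\le C_0^lf$ for all $l$, with $C_0=C_\phi$. By dilating $f$, we may assume that $C_0C_1\le1/3$ and that $\hat f$ is supported in $\{C_1\|\omega\|^2<1\}$.

For $y$ on the boundary of the simplex, define
$$f^{(y)}=\sum_{l\ge0}c_l(y)(-\Delta)^lf .$$
This function is radial, integrates to one, and lies between $f/2$ and $3f/2$. So it is a spherically symmetric density. Taking Fourier transforms and using (S.11), we find
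$$\int f^{(y)}(x-y)\,H_0(dy)=f(x).$$

Draw $V\pi_i$ independently from $H_0$ and, given these points, draw $Z_i$ from $f^{(V\pi_i)}$. The observations are then independent with density $f$, whichever simplex was used.

Harmonic measure charges every nonempty relatively open subset of the boundary. So the expectation of the left side of Definition 2 is positive for every facet and every choice of unit vectors. By compactness and the law of large numbers, all patterns are $\rho$-filled with probability tending to one, for some $\rho>0$. The theorem now follows from (S.10) with a fixed $\delta$. $\square$

## References

Abdolali, M. and N. Gillis (2021). Simplex-structured matrix factorization: Sparsity-based identifiability and provably correct algorithms. *SIAM Journal on Mathematics of Data Science 3*.

Bleistein, N. and J. K. Cohen (1977). Nonuniqueness in the inverse source problem in acoustics and electromagnetics. *Journal of Mathematical Physics 18*.

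Chen, D., Z. T. Ke, and S. Zhang (preprint). VALISE: A robust vertex hunting algorithm. *Statistica Sinica*, doi:10.5705/ss.202023.0159.

Chérief-Abdellatif, B.-E. and P. Alquier (2022). Finite sample properties of parametric MMD estimation: Robustness to misspecification and dependence. *Bernoulli 28*.

Cranston, M. (1985). Lifetime of conditioned Brownian motion in Lipschitz domains. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 70*.

Cranston, M. and T. R. McConnell (1983). The lifetime of conditioned Brownian motion. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 65*.

Diaconis, P. and M. Shahshahani (1984). On nonlinear functions of linear combinations. *SIAM Journal on Scientific and Statistical Computing 5*.

Ge, R. and J. Zou (2015). Intersecting faces: Non-negative matrix factorization with new guarantees. *International Conference on Machine Learning*. arXiv:1507.02189.

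González-Sanz, A., G. Mordant, Á. Samperio, and B. Sen (2025). Estimation of algebraic sets: Extending PCA beyond linearity. arXiv:2508.01976.

Jin, J., Z. T. Ke, and S. Luo (2023). Mixed membership estimation for social networks. *Journal of Econometrics*.

Jin, J., Z. T. Ke, G. Moryoussef, J. Tang, and J. Wang (2024). Improved algorithm and bounds for successive projection. *International Conference on Learning Representations*. arXiv:2403.11013.

Kukush, A., I. Markovsky, and S. Van Huffel (2004). Consistent estimation in an implicit quadratic measurement error model. *Computational Statistics & Data Analysis 47*.

Neyman, J. and E. L. Scott (1948). Consistent estimates based on partially consistent observations. *Econometrica 16*.

Nguyen, X. (2013). Convergence of latent mixing measures in finite and infinite mixture models. *The Annals of Statistics 41*.

Rellich, F. (1943). Über das asymptotische Verhalten der Lösungen von $\Delta u+\lambda u=0$ in unendlichen Gebieten. *Jahresbericht der Deutschen Mathematiker-Vereinigung 53*.

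Saberi, S. A. H., A. Najafi, A. Motahari, and B. H. Khalaj (2025). Fundamental limits of learning high-dimensional simplices in noisy regimes. arXiv:2506.10101.

Usevich, K. and I. Markovsky (2016). Adjusted least squares fitting of algebraic hypersurfaces. *Linear Algebra and its Applications 502*. arXiv:1412.2291.

Wu, R., W.-K. Ma, Y. Li, A. M.-C. So, and N. D. Sidiropoulos (2022). Probabilistic simplex component analysis. *IEEE Transactions on Signal Processing 70*.

Wu, Y. and P. Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *The Annals of Statistics 47*.
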